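# Beyond the $1/k$ Rate: A Nearly Optimal Deterministic Method with Inexact Gaussian Smoothing for Convex Composite Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns multiobjective problems in which each objective is the sum of a $G$-Lipschitz convex function and a known closed convex function. Smoothing accelerated methods solve them at a rate of about $1/k$. We show that this rate is not optimal for Gaussian smoothing. Suppose that smoothing with parameter $\mu$ changes the objectives by at most $\kappa\mu$, that the initial level set lies in a ball of radius $R$, and that these constants are known. For a fixed number of objectives, and up to logarithmic factors,

$$\min\Big\{(\kappa R/\varepsilon)^{3/4},\ \ \kappa^{3/5}G^{1/5}(R/\varepsilon)^{4/5},\ \ (GR/\varepsilon)^2\Big\}$$

evaluations of the smoothed functions and gradients bring the merit function below $\varepsilon$. In particular, the rate is $\widetilde{\mathcal O}(k^{-4/3})$. Only these evaluations are counted, and they may carry inverse-polynomial errors. Conversely, under adversarial errors of this size and in high dimension, every deterministic method needs this many evaluations up to logarithmic factors, however it chooses its smoothing parameters. For one Lipschitz convex function on a ball of $\mathbb R^n$, the complexity in the same model is $\widetilde\Theta(\min\{n,\,n^{3/10}(GR/\varepsilon)^{4/5},\,(GR/\varepsilon)^2\})$, which improves the classical bound $n^{1/4}GR/\varepsilon$. The main tool is an inequality limiting the number of directions in which the Hessian of a Gaussian smoothing can change.

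## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^T,\qquad F_i=f_i+g_i, \tag{1}$$

where the $f_i$ are convex and $G$-Lipschitz, and the $g_i$ are known proper closed convex functions. Typical $f_i$ are absolute-deviation, hinge and minimax losses. Typical $g_i$ are regularizers and indicators of constraint sets.

When the $f_i$ have Lipschitz gradients, the accelerated method of Tanabe et al. [5] decreases a merit function at the rate $\mathcal O(1/k^2)$. Otherwise one can replace $f_i$ by an approximation with error $\kappa\mu$ and curvature of order $1/\mu$ [2, 3, 4]. Balancing the two gives a rate of about $1/k$. Huang [1] points out that the global curvature bound can be much larger than the curvature met along the iterates. His method for (1) therefore lets a scalar curvature estimate move both up and down, and the best rate proved for it is $\mathcal O((\log k)/k)$. This leaves a basic question. Can adaptation to curvature improve the exponent, and if so, how far?

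We answer it for Gaussian smoothing,

$$f_\mu(x)=\mathbb E f(x+\mu\xi),\qquad \xi\sim N(0,I),$$

which is defined for every Lipschitz convex function. For averages of absolute-deviation or hinge losses of linear forms, $\nabla f_\mu$ has a closed form in terms of the normal distribution function. In general it is approximated by averaging subgradients at random points. If $f_\mu-f\le\kappa\mu$, the accelerated gradient method needs $\mathcal O(\sqrt{\kappa G}\,R/\varepsilon)$ such vectors. With $\kappa=G\sqrt n$ this is the bound $n^{1/4}GR/\varepsilon$ of Duchi, Bartlett and Wainwright [7], used for distributed optimization in [8]. Diakonikolas and Guzmán [9] refine the dimension factor through the mean width of sets of subgradients.

Faster rates are known with more information or more structure. Bubeck et al. [10] need only $\widetilde{\mathcal O}(n^{1/3}(GR/\varepsilon)^{2/3})$ parallel rounds; see also [11]. Each round, however, uses polynomially many individual subgradients to reconstruct $\nabla f_\mu$ on a whole ball. For bilinear simplex–simplex and ball–simplex games, Karmarkar, O'Carroll and Sidford [12] need $\widetilde{\mathcal O}(\varepsilon^{-2/3})$ matrix-vector products, which matches the lower bound of [13]. Jiang and Mokhtari [14] learn the Hessian of a smooth function from gradients and improve on the accelerated rate once the iteration count exceeds roughly the dimension. These results do not determine how many smoothed gradients a general Lipschitz convex function requires.

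Put $a=\kappa R/\varepsilon$, $b=GR/\varepsilon$ and

$$\mathcal K=\min\{a^{3/4},\ a^{3/5}b^{1/5},\ b^2\}. \tag{2}$$

The classical smoothing bound is $\sqrt{ab}$, and it beats the subgradient bound $b^2$ exactly when $a<b^3$. Since $a^{3/5}b^{1/5}=\sqrt{ab}\,(a/b^3)^{1/10}$, the quantity $\mathcal K$ is smaller throughout that range. The paper makes three contributions.

1. We bound the number of directions in which the regularized Hessian of $f_\mu$ changes between two points by their Bregman divergence (Theorem 3.2). The bound does not involve the dimension or a representation of $f$.
2. We give a deterministic method that corrects a matrix curvature estimate, upward or downward, whenever a test fails. With known constants, a bounded level set and fixed $m$, it reaches merit value $\varepsilon$ in $\widetilde{\mathcal O}(1+\mathcal K)$ inexact evaluations (Theorems 5.2 and 5.3). To our knowledge this is new already for $m=1$.
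3. We prove a matching lower bound, up to logarithmic factors, for deterministic methods in high dimension whose oracle has adversarial inverse-polynomial errors (Theorem 6.3). We also determine the dependence on $n$ for Lipschitz functions on a ball (Corollary 6.4).

The closest algorithmic precursor is [12]. From it we take the ideas of coupling a proximal step to several earlier iterates and of reusing matrix approximations along a path of iterates. In our setting there is no underlying matrix to query, and Theorem 3.2 supplies the missing control. The results concern oracle complexity, and the logarithmic factors are large.

Section 2 fixes the model. Section 3 studies the smoothed subproblem and its curvature. Section 4 describes the method, Section 5 analyzes it, and Section 6 proves the lower bounds. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and Basic Definitions

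We write $\mathbb B(x,R)$ for a closed Euclidean ball, $\Delta^m$ for the standard simplex, and $\|v\|_P^2=v^TPv$. For positive definite matrices, $X\approx_\eta Y$ means $e^{-\eta}X\preceq Y\preceq e^\eta X$. The Bregman divergence of a differentiable function is

$$D_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle .$$

Constants in $\mathcal O(\cdot)$ are absolute, and a tilde hides logarithmic factors.

A point is *weakly Pareto optimal* if no other point is strictly better in every objective. The merit function

$$u_0(x)=\sup_z\min_{1\le i\le m}[F_i(x)-F_i(z)]$$

is nonnegative on $\operatorname{dom}F$ and vanishes exactly at these points [6].

**Definition 2.1.** For $G,\kappa>0$, the class $\mathcal F(G,\kappa)$ consists of the convex $G$-Lipschitz functions $f:\mathbb R^n\to\mathbb R$ such that $f_\mu\le f+\kappa\mu$ for all $\mu>0$.

One can always take $\kappa=G\sqrt n$. A maximum of $N\ge2$ affine $G$-Lipschitz functions admits $\kappa=G\sqrt{2\log N}$. A convex $G$-Lipschitz function that depends on one linear form admits $\kappa=G$. The class is closed under convex combinations.

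**Lemma 2.2.** *Let $f\in\mathcal F(G,\kappa)$ and $\mu>0$. Then $f_\mu$ is convex and $G$-Lipschitz, its derivatives of every positive order are bounded, and*

$$0\le f_\mu-f\le\kappa\mu,\qquad \nabla^2f_\mu\preceq (G/\mu)I,\qquad \operatorname{tr}\nabla^2f_\mu\le\kappa/\mu .$$

*Proof.* The first assertions follow from the convolution formula and Jensen's inequality. For a unit vector $v$, Gaussian integration by parts gives

$$v^T\nabla^2f_\mu(x)v=\mu^{-1}\mathbb E[\langle v,\xi\rangle\langle v,\nabla f(x+\mu\xi)\rangle]\le G/\mu .$$

The function $\mu\mapsto f_\mu(x)$ is convex and lies below $f(x)+\kappa\mu$, so its slope never exceeds $\kappa$. By the heat equation, this slope is $\mu\operatorname{tr}\nabla^2f_\mu(x)$. ∎

Thus $f_\mu$ is a convex smoothing in the sense of [1], with error constant $\kappa$ and smoothness constant $G$.

**Definition 2.3.** Fix the radius $R$ of the search ball. A *$\zeta$-oracle* for $f$ receives any $x\in\mathbb R^n$ and any $\mu>0$. It returns $\nabla f_\mu(x)$ with an error of norm at most $\zeta$, and $f_\mu(x)$ with an error at most $\zeta R$. The errors may be adversarial. For (1), one call returns these data for every $f_i$.

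We count oracle calls only. Computations with the known functions $g_i$, including the convex subproblems below, are exact and are not counted.

### 2.2 Auxiliary Results

If $\varphi$ is $\gamma$-Lipschitz, the Gaussian concentration and Poincaré inequalities [20] state that

$$\mathbb P\big(\varphi(\xi)-\mathbb E\varphi(\xi)>\gamma\sqrt{2s}\big)\le e^{-s},\qquad \operatorname{Var}\varphi(\xi)\le\gamma^2 . \tag{3}$$

The next lemma is [15, Proposition 4] with exact proximal steps, after summing the geometric series of errors.

**Lemma 2.4.** *Let $h$ be $\ell$-strongly convex with $\Lambda$-Lipschitz gradient, and let $g$ be proper, closed and convex. Apply the accelerated proximal gradient method to $h+g$ with gradient errors of norm at most $\zeta$. Its objective gaps satisfy*

$$\sqrt{\mathrm{gap}_t}\le\big(1-\sqrt{\ell/\Lambda}\big)^{t/2}\sqrt{2\,\mathrm{gap}_0}+3\zeta\sqrt\Lambda/\ell .$$

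A starting point costs one call. Suppose that $\operatorname{dom}g\subset\mathbb B(0,1)$, that $h$ is convex with $\Lambda$-Lipschitz gradient, and that $\|v-\nabla h(0)\|\le\zeta$. By convexity and the descent lemma, a minimizer $u$ of $\langle v,\cdot\rangle+g$ satisfies

$$(h+g)(u)-\min(h+g)\le\Lambda/2+2\zeta . \tag{4}$$

We compare positive definite matrices by the S-divergence [16],

$$S(X,Y)=\log\det\tfrac{X+Y}2-\tfrac12\log\det X-\tfrac12\log\det Y=\sum_i\log\cosh\big(\tfrac12\log\theta_i\big),$$

where $\theta_i$ are the eigenvalues of $Y^{-1}X$. It is symmetric and invariant under simultaneous congruence, and

$$0\le S(X,Y)\le\tfrac12\sum_i|\log\theta_i| . \tag{5}$$

## 3 Smoothed Proximal Subproblem and Curvature Estimates

We first treat a single objective. Fix $f\in\mathcal F(G,\kappa)$, a proper closed convex $g$ with bounded domain, and $\mu,\ell>0$. Put $\Phi=f_\mu+g$ and $\Phi^*=\min\Phi$, and consider the subproblem

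$$\phi(y)=\min_x\Big\{\Phi(x)+\frac\ell2\|x-y\|^2\Big\}.$$

Let $p(y)$ be its minimizer. The Moreau envelope $\phi$ is convex and has the same minimizers and minimum as $\Phi$. Its gradient is $s(y)=\ell(y-p(y))\in\partial\Phi(p(y))$.

Write $p,s$ and $p',s'$ for the values at $y$ and $y'$. Substituting $\phi(y)=\Phi(p)+\|s\|^2/(2\ell)$ gives

$$D_\phi(y,y')=\Phi(p)-\Phi(p')-\langle s',p-p'\rangle+\frac{\|s-s'\|^2}{2\ell}\ \ge\ D_{f_\mu}(p,p')+\frac{\|s-s'\|^2}{2\ell}. \tag{6}$$

The inequality holds because $s'-\nabla f_\mu(p')\in\partial g(p')$.

To study the curvature of the subproblem, set

$$\nu=\mu/\sqrt2,\quad T=\kappa/\nu,\quad L=G/\nu,\quad \Lambda=\ell+\min\{T,L\},$$

$$Q(x)=\nabla^2f_\mu(x),\qquad H(x)=Q(x)+\ell I .$$

Since $f_\mu=(f_\nu)_\nu$, we have $Q(x)=\mathbb E\Gamma$ with $\Gamma=\nabla^2f_\nu(x+\nu\xi)$. Lemma 2.2 gives $0\preceq\Gamma\preceq LI$ and $\operatorname{tr}\Gamma\le T$. Hence $\ell I\preceq H(x)\preceq\Lambda I$.

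The third derivative of $f_\nu$ is symmetric, so integration by parts can be applied to any of its indices. This gives two formulas for the derivative of $Q$ in a direction $h$:

$$Q'(x)[h]=\nu^{-1}\mathbb E[\langle h,\xi\rangle\Gamma]=\nu^{-1}\mathbb E[\xi(\Gamma h)^T]. \tag{7}$$

In the rest of this section, $\tau\ge2$ satisfies $T\le e^\tau\ell$. The first formula in (7) yields stability on small balls. An estimate of this type appears in [11].

**Lemma 3.1.** *For all $x,x'$ we have $H(x)\approx_{\tau\|x-x'\|/\nu}H(x')$.*

*Proof.* Since $u_+\le e^{u-1}$, we have $\mathbb E(|\xi_1|-\tau)_+\le2e^{-\tau}$. For $\|h\|=1$, (7) therefore gives

$$\nu\,|v^TQ'(x)[h]v|\le\tau\,v^TQ(x)v+2e^{-\tau}T\|v\|^2\le\tau\,v^TH(x)v .$$

Integrate the logarithmic derivative of $v^THv$ along the segment. ∎

The iterates travel much farther than $\nu$. The second formula in (7) controls the Hessian over such distances.

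**Theorem 3.2.** *Let $\eta>0$, $\rho=\eta\nu/(2\tau)$ and $\|x-x'\|\le e^\tau\rho$. Put*

$$d=\frac{9D_{f_\mu}(x,x')}{\ell\rho^2},\qquad \beta=\min\Big\{\sqrt{\frac T{\eta\ell}},\ \frac L\ell\Big\}.$$

*Then at most $2\beta d$ eigenvalues of $H(x')^{-1}H(x)$ lie outside $(e^{-\eta},e^\eta)$. If $d<1$, none do.*

*Proof.* We first prove a moment bound at an arbitrary point. Let $V\in\mathbb R^{n\times r}$, $r\ge1$, have orthonormal columns, and put $A=V(V^THV)^{-1}V^T$. Then

$$0\preceq A\preceq I/\ell,\qquad \|A\|_F\le\sqrt r/\ell,\qquad \operatorname{tr}(AQ)\le r .$$

We claim that

$$\mathbb E\langle A\xi,\Gamma A\xi\rangle\le M_r:=\min\{9\tau r^{3/2}/\ell,\ Lr/\ell^2\}. \tag{8}$$

The second bound follows from $\Gamma\preceq LI$. For the first, two integrations by parts give

$$\mathbb E[(\xi_i\xi_j-\delta_{ij})\Gamma_{kl}]=\nu^2\,\partial_{ijkl}f_\mu,$$

which is symmetric in all four indices. Exchange the indices $j$ and $k$, multiply by $A_{ik}A_{jl}$ and sum. With $Y=\xi^TA\xi-\operatorname{tr}A$, we obtain

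$$\mathbb E\langle A\xi,\Gamma A\xi\rangle=\operatorname{tr}(A^2Q)+\mathbb E[Y\operatorname{tr}(A\Gamma)].$$

For $0\le u\le1/4$ we have $\mathbb Ee^{u(\xi_1^2-1)}=e^{-u}(1-2u)^{-1/2}\le e^{2u^2}$. Diagonalizing $A$ gives $\mathbb Ee^{Y/(4\|A\|_F)}\le e^{1/8}$, and hence

$$\mathbb E(Y-4\tau\|A\|_F)_+\le4\|A\|_Fe^{-\tau}.$$

Also $0\le\operatorname{tr}(A\Gamma)\le T/\ell\le e^\tau$. Therefore

$$\mathbb E\langle A\xi,\Gamma A\xi\rangle\le\frac r\ell+\frac{4\sqrt r}\ell(\tau r+1)\le\frac{9\tau r^{3/2}}\ell,$$

which proves (8).

Now let $r$ be the number of eigenvalues of $H(x')^{-1}H(x)$ that are at least $e^\eta$, or else the number that are at most $e^{-\eta}$. Suppose $r\ge1$, and let $V$ be an orthonormal basis of the span of the corresponding eigenvectors. Put

$$h=x-x',\qquad x_t=x'+th,\qquad \psi(t)=\log\det\big(V^TH(x_t)V\big).$$

Then $|\psi(1)-\psi(0)|\ge r\eta$. For $t_1=1-e^{-\tau}$ we have $\|x-x_{t_1}\|\le\rho$, so Lemma 3.1 gives $|\psi(1)-\psi(t_1)|\le r\eta/2$.

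Form $A$ and $\Gamma$ at $x_t$. By (7),

$$\psi'(t)=\operatorname{tr}\big(AQ'(x_t)[h]\big)=\nu^{-1}\mathbb E\langle A\xi,\Gamma h\rangle .$$

Since $\Gamma\succeq0$, the Cauchy–Schwarz inequality and (8) give $\psi'(t)^2\le\nu^{-2}M_r\,h^TQ(x_t)h$. Moreover, $D_{f_\mu}(x,x')=\int_0^1(1-t)\,h^TQ(x_t)h\,dt$. Consequently,

$$\frac{r^2\eta^2}4\le\Big(\int_0^{t_1}|\psi'|\,dt\Big)^2\le\int_0^{t_1}\frac{dt}{1-t}\int_0^{t_1}(1-t)\psi'(t)^2\,dt\le\frac{\tau M_r}{\nu^2}D_{f_\mu}(x,x').$$

The two terms of $M_r$ give $\sqrt r\le d$ and $r\le(L/\ell)d$. In particular, $r\ge1$ forces $d\ge1$.

Finally, one of $V^TQ(x)V$ and $V^TQ(x')V$ is at least $(e^\eta-1)\ell I$. Hence $r\le T/(\eta\ell)$, and so $r\le d\sqrt{T/(\eta\ell)}$. Adding the two groups of eigenvalues completes the proof. ∎

## 4 Smoothing Accelerated Method with Nonmonotone Matrix Updates

In this section $\operatorname{dom}g\subset\mathbb B(0,1)$ and $1\le\kappa\le G^3$, and the goal is to minimize $\Phi$ to accuracy $1$. Theorem 5.2 removes these normalizations.

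Let $K=2^J$, where $J\ge13$ is the least integer such that $K\ge\min\{\kappa^{3/4},\kappa^{3/5}G^{1/5}\}$. Both terms are at least $\kappa^{2/3}$, so $\kappa\le K^{3/2}$. Set

$$\nu=\frac1\kappa,\quad \eta=\frac1{100J},\quad \tau=3J,\quad \rho=\frac{\eta\nu}{2\tau},\quad \delta=K^{-4},\quad \zeta\le K^{-7}.$$

Then $T=\kappa^2\le K^3$ and $L=\kappa G$. We write $\widehat\nabla(x)$ for the oracle's gradient at $(x,\sqrt2\nu)$.

The method runs in phases. A phase starts with a bound $E\ge1$ on the objective gap and uses

$$\ell=\frac{K^2E}{512(J+1)},\qquad \omega=\frac K{8(J+1)} .$$

From $J\ge13$ one checks that

$$\ell\ge K,\quad \eta\ell\ge4,\quad \Lambda\le2K^2\ell,\quad T\le e^\tau\ell,\quad K^{-3}\le\rho\le1,\quad e^\tau\rho\ge2 . \tag{9}$$

Thus Theorem 3.2 applies to any two points of $\operatorname{dom}g$.

Call $x$ *accurate for $y$* if

$$\Phi(x)+\frac\ell2\|x-y\|^2\le\phi(y)+\frac\ell2\delta^2 .$$

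This implies $\|x-p(y)\|\le\delta$. By (4), (9) and Lemma 2.4, an accurate point can be computed with $\mathcal O(J\sqrt{\Lambda/\ell})$ calls. We call this computation the *fallback*. Since $\sqrt{\Lambda/\ell}\le1+\beta$, it costs $\mathcal O(J(1+\beta))$ calls.

For $1\le k\le K$, put

$$I_k=\{k-2^i:\ i\ge0,\ 2^i\text{ divides }k\},\qquad \pi(k)=\min I_k,$$

and let $\pi(0)=-1$. The map $\pi$ deletes the lowest nonzero binary digit of $k$. Hence the path $k,\pi(k),\dots,0,-1$ has at most $J+1$ links.

> **Algorithm 1** (one phase). Input: $y_0\in\operatorname{dom}g$ with $\Phi(y_0)-\Phi^*\le E$.
>
> 1. Set $z_0=y_0$ and $C_0=I$. Compute $x_0$ accurate for $y_0$ by the fallback.
> 2. For $k=1,\dots,K$:
>    - set $y_k=\big(z_{k-1}+\omega\sum_{j\in I_k}x_j\big)/(1+\omega|I_k|)$;
>    - compute $x_k$ accurate for $y_k$ by Local$(k)$, or by the fallback if Local$(k)$ fails;
>    - set $z_k=z_{k-1}-\frac\omega4(y_k-x_k)$ and $C_k=I$.
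> 3. Return $\frac1K\sum_{k=1}^Kx_k$.

The invertible matrices $C_k$ define curvature estimates through

$$P_{-1}=\ell I,\qquad P_k=C_k^TP_{\pi(k)}C_k .$$

The estimate $P_k$ stands in for $H_k:=H(p(y_k))$. We also put $H_{-1}=\ell I$. It remains to describe how the $C_k$ are corrected and to define Local.

### 4.1 Correcting the curvature estimate

**Lemma 4.1.** *If $u,u'\in\mathbb B(x,2\rho)$ and $\|u'-u\|\ge K^{-7}$, there is a symmetric $M\approx_{2\eta}H(x)$ with*

$$\widehat\nabla(u')-\widehat\nabla(u)+\ell(u'-u)=M(u'-u).$$

*Proof.* Let $\bar H$ be the mean of $H$ on $[u,u']$. Then $\bar H\succeq\ell I$, and $\bar H\approx_\eta H(x)$ by Lemma 3.1. The left side differs from $\bar H(u'-u)$ by a vector of norm at most $2\zeta\le\frac12\eta\ell\|u'-u\|$. This vector equals $N(u'-u)$ for a multiple $N$ of a symmetric orthogonal matrix, with $\|N\|\le\eta\ell/2$. Take $M=\bar H+N$. ∎

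For $i\ge0$ and $v\ne0$, define the *probe*

$$w_i(v)=\frac{\|v\|}\rho\Big(\widehat\nabla\big(x_i+\rho v/\|v\|\big)-\widehat\nabla(x_i)\Big)+\ell v,$$

and put $w_{-1}(v)=\ell v$. By Lemma 4.1, $w_i(v)=Mv$ for some $M\approx_{2\eta}H_i$.

> **Procedure Check$(k,v)$.** If $v=0$, do nothing. Otherwise set $v_k=v$ and $v_{\pi(i)}=C_iv_i$ along the path from $k$ to $-1$. At each node $i$ of the path, compute
> $$w_i=w_i(v_i),\qquad q_i=\langle w_i,v_i\rangle,\qquad U_i=I-\eta\,v_iw_i^T/q_i .$$
> If some link satisfies one of the following conditions, perform one such *update*:
>
> - if $q_{\pi(i)}\le e^{-32\eta}q_i$, replace $C_i$ by $C_iU_i^{-1}$;
> - if $q_i\le e^{-32\eta}q_{\pi(i)}$, replace $C_i$ by $U_{\pi(i)}C_i$.

Check costs $\mathcal O(J)$ calls. We count its updates with a determinant potential, in the spirit of Byrd and Nocedal [17].

For $i\ge1$, diagonalize $H_i$ relative to $H_{\pi(i)}$. Define $X_i$ by replacing every relative eigenvalue in $(e^{-\eta},e^\eta)$ by $1$. Put $X_0=H_0$. Then $X_i\approx_\eta H_i$. The *potential* of node $i$ is

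$$S_i=S\big(X_i,\ C_i^TH_{\pi(i)}C_i\big)\ge0 .$$

It does not depend on $C_j$ for $j\ne i$.

**Lemma 4.2.** *An update of $C_i$ decreases $S_i$ by at least $\eta^2$. If Check$(k,v)$ makes no update, then*

$$|v^T(M-P_k)v|\le\tfrac12v^TP_kv\qquad\text{for every }M\approx_{3\eta}H_k . \tag{10}$$

*Proof.* Let $X,Y\succ0$, $v\ne0$, and $w=Mv$ with $M\approx_{3\eta}X$. Put $U=I-\eta vw^T/\langle w,v\rangle$. We claim that

$$v^TYv\le e^{-26\eta}v^TXv\quad\Longrightarrow\quad S(U^TXU,Y)\le S(X,Y)-\eta^2 . \tag{11}$$

By congruence and scaling, assume $X=I$ and $\|v\|=1$. Then $\bar w=w/\langle w,v\rangle$ satisfies

$$\|\bar w-v\|\le e^{3\eta}(e^{3\eta}-1)\le4\eta .$$

Also $\det U=1-\eta$ and $U^TU=I-\eta(v\bar w^T+\bar wv^T)+\eta^2\bar w\bar w^T$. Put $W=(I+Y)^{-1}\preceq I$. Concavity of $\log\det$ gives

$$\begin{aligned}S(U^TU,Y)-S(I,Y)&\le-2\eta\,v^TW\bar w+\eta^2\|\bar w\|^2-\log(1-\eta)\\&\le\eta(1-2v^TWv)+11\eta^2 .\end{aligned}$$

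Since $v^TWv\ge(1+v^TYv)^{-1}$, we have $2v^TWv-1\ge\tanh(13\eta)\ge12\eta$. This proves (11).

The numbers $q_i$ and $q_{\pi(i)}$ are within a factor $e^{3\eta}$ of $v_i^TX_iv_i$ and $v_{\pi(i)}^TH_{\pi(i)}v_{\pi(i)}$, respectively. For the first kind of update, (11) therefore applies with

$$(X,Y,v)=\big(X_i,\ C_i^TH_{\pi(i)}C_i,\ v_i\big).$$

For the second kind, it applies with

$$(X,Y,v)=\big(H_{\pi(i)},\ C_i^{-T}X_iC_i^{-1},\ v_{\pi(i)}\big).$$

In both cases the old potential is $S(X,Y)$ and the new one is $S(U^TXU,Y)$, by symmetry and congruence invariance.

If no update is made and $v\ne0$, then $|\log(q_k/q_{-1})|\le32(J+1)\eta$, and $q_{-1}=v^TP_kv$. Hence

$$\big|\log\big(v^TMv/v^TP_kv\big)\big|\le(32J+37)\eta\le0.35,$$

which implies (10). ∎

### 4.2 Solving the subproblem

> **Procedure Local$(k)$.** Put $j=\pi(k)$, $u_0=x_j+y_k-y_j$ and $\mathcal B=\mathbb B(u_0,\rho)$. Fail if $\mathcal B\cap\operatorname{dom}g=\varnothing$.
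>
> 1. While $\|P_j\|>2\Lambda$, run Check$(j,v)$ with a top eigenvector $v$ of $P_j$.
> 2. Put $P=P_j$ and write $c_t=\widehat\nabla(u_t)+\ell(u_t-y_k)$. For $t=0,1,\dots$, compute
> $$u_{t+1}=\operatorname*{argmin}_{u\in\mathcal B}\Big\{\langle c_t,u\rangle+\tfrac12\|u-u_t\|_P^2+g(u)\Big\},$$
> $$h_t=u_{t+1}-u_t,\qquad e_t=c_{t+1}-c_t-Ph_t,$$
> and apply the following tests in order.
>    - (a) If $\|e_t\|\le\ell\delta/2$, return $u_{t+1}$ if it is interior to $\mathcal B$, and fail otherwise.
>    - (b) If $\|e_t\|_{P^{-1}}>\frac12\|h_t\|_P$, put $v_\pm=h_t/\|h_t\|_P\pm P^{-1}e_t/\|e_t\|_{P^{-1}}$. Run Check$(j,v_+)$ and, if it makes no update, Check$(j,v_-)$. If an update was made, restart from step 1. Otherwise fail.

Write $D_{jk}=D_\phi(y_j,y_k)$ and $d_k=9D_{\pi(k)k}/(\ell\rho^2)$.

**Theorem 4.3** (Well-definedness and finite termination). *Local$(k)$ terminates. If it makes $N$ updates, it uses $\mathcal O(J(1+N))$ calls. Any point it returns is accurate for $y_k$, and it does not fail if $d_k\le1/4$.*

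*Proof.* Each Check in step 1 makes an update, since otherwise (10) with $M=H_j\preceq\Lambda I$ would be violated. By Lemma 4.2 there are finitely many updates.

Let $\bar g$ be $g$ plus the indicator of $\mathcal B$. Optimality gives $-c_t-Ph_t\in\partial\bar g(u_{t+1})$. Monotonicity of $\partial\bar g$ at $u_{t+1}$ and $u_{t+2}$ yields $\|h_{t+1}\|_P^2\le-\langle e_t,h_{t+1}\rangle$, so

$$\|h_{t+1}\|_P\le\|e_t\|_{P^{-1}} .$$

As long as the condition in (b) is not met, $\|h_t\|_P$ therefore halves at each step, and $\|e_t\|\le2^{-t}\Lambda\rho$. By (9), step 2 ends by the time $t=6J+2$. This proves termination and the count.

In case (a), the function $f_\mu+\frac\ell2\|\cdot-y_k\|^2+\bar g$ has a subgradient at $u_{t+1}$ of norm at most $\|e_t\|+\zeta\le\ell\delta$. At an interior point of $\mathcal B$ we may replace $\bar g$ by $g$. Strong convexity then shows that $u_{t+1}$ is accurate.

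Suppose now that $d_k\le1/4$. By (6),

$$\|u_0-p(y_k)\|\le\delta+\|s(y_j)-s(y_k)\|/\ell\le\delta+\sqrt{2D_{jk}/\ell}\le\rho/2 .$$

Thus $p(y_k)\in\mathcal B\subset\mathbb B(p(y_k),2\rho)$. In particular, $p(y_k)$ also minimizes the subproblem over $\mathcal B$. In case (a) we then have $\|u_{t+1}-p(y_k)\|\le\delta$, so $u_{t+1}$ is interior.

In case (b), we have $\ell\delta/2<\|e_t\|\le3\Lambda\|h_t\|+2\zeta$, which gives $\|h_t\|\ge K^{-7}$. Lemma 4.1 shows that $e_t=(M-P)h_t$ with $M\approx_{2\eta}H_k$. By (6) and Theorem 3.2, $H_k\approx_\eta H_j$, so $M\approx_{3\eta}H_j$. If neither Check made an update, (10) would give

$$\frac{4\|e_t\|_{P^{-1}}}{\|h_t\|_P}=v_+^T(M-P)v_+-v_-^T(M-P)v_-\le\tfrac12\big(\|v_+\|_P^2+\|v_-\|_P^2\big)=2 .$$

This contradicts the condition in (b). ∎

## 5 Convergence Analysis

We first show that a phase halves the gap and has small total divergence. We then count oracle calls and pass to several objectives.

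### 5.1 Energy estimate and complexity

**Proposition 5.1.** *The output $\bar x$ of Algorithm 1 satisfies $\Phi(\bar x)-\Phi^*\le E/2$, and*

$$\sum_{k=1}^KD_{\pi(k)k}\le12(J+1)E .$$

*Proof.* Write $\phi_k=\phi(y_k)$ and $s_k=s(y_k)$, and let $x^*$ minimize $\Phi$. Substituting $y_k$ into the recursion for $z_k$ shows that $\|z_k\|\le\|z_{k-1}\|+\omega/2$. Hence $\|z_k\|\le1+\omega K/2$, $\|y_k\|\le1+K/2$ and $\|s_k\|\le\ell K$.

Convexity and the definition of $y_k$ give

$$\phi_k-\Phi^*\le\langle s_k,z_{k-1}-x^*\rangle+\omega\sum_{j\in I_k}\langle s_k,x_j-y_k\rangle . \tag{12}$$

By Young's inequality and (6),

$$-\langle s_k,s_j\rangle\le-\tfrac13\|s_k\|^2+\tfrac38\|s_j-s_k\|^2\le-\tfrac13\|s_k\|^2+\tfrac34\ell D_{jk}.$$

Since $\|x_j-y_j+s_j/\ell\|\le\delta$, it follows that

$$\langle s_k,x_j-y_k\rangle\le\phi_j-\phi_k-\tfrac14D_{jk}-\frac{\|s_k\|^2}{3\ell}+\ell K\delta .$$

Next, $z_k=z_{k-1}-\frac\omega{4\ell}\hat s_k$ with $\|\hat s_k-s_k\|\le\ell\delta$. Therefore

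$$\begin{aligned}\langle s_k,z_{k-1}-x^*\rangle\le{}&\frac{2\ell}\omega\big(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2\big)+\frac\omega{4\ell}\|s_k\|^2\\&+\frac{\omega\ell\delta^2}4+\ell\delta\Big(2+\frac{\omega K}2\Big).\end{aligned}$$

Insert both estimates in (12). The terms in $\|s_k\|^2$ have a nonpositive sum. As $\omega|I_k|\le K/8$, the terms containing $\delta$ total at most $\ell\delta K^2\le E/8$.

Now sum over $k$. For each $i=0,\dots,J$, the differences $\phi_{k-2^i}-\phi_k$ over the multiples $k$ of $2^i$ telescope to $\phi_0-\phi_K\le E$. We obtain

$$\sum_{k=1}^K(\phi_k-\Phi^*)+\frac\omega4\sum_{k=1}^K\sum_{j\in I_k}D_{jk}\le\omega(J+1)E+\frac{8\ell}\omega+\frac{KE}8=\frac{3KE}8 .$$

This gives the bound on the divergences. Since $\Phi(x_k)\le\phi_k+\ell\delta^2/2\le\phi_k+E/8$, convexity gives the bound on $\Phi(\bar x)$. ∎

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $f\in\mathcal F(G,\kappa)$, and let $g$ be proper, closed and convex with $\operatorname{dom}g\subset\mathbb B(x^0,R)$. Let $G,\kappa,x^0,R$ be known, let $\varepsilon>0$, and put $\bar{\mathcal K}=2+\mathcal K$ with $\mathcal K$ as in (2). Given a $\zeta$-oracle with $\zeta\le c\,\bar{\mathcal K}^{-7}\varepsilon/R$, a deterministic method finds an $\varepsilon$-minimizer of $f+g$ in $\mathcal O(\bar{\mathcal K}\log^{12}\bar{\mathcal K})$ calls.*

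*Proof.* By translation and scaling, assume $x^0=0$, $R=1$ and $\varepsilon=3$. If $\kappa$ or $G$ is below $1$, raise it to $1$; in that case $\mathcal K\le1$ both before and after. Take $\mu=\sqrt2/\kappa$. Since $0\le f_\mu-f\le\sqrt2$, it suffices to minimize $\Phi$ to accuracy $1$.

Suppose first that $\kappa\le G^3$. Then $K=\mathcal O(\bar{\mathcal K})$, and $\zeta\le K^{-7}$ if $c$ is small enough. By (4), one call gives a point with gap at most $T/2+2\zeta\le K^3$. By Proposition 5.1, the $3J$ phases with $E=K^3,K^3/2,\dots,2$ reduce the gap to $1$.

Consider one phase. Proposition 5.1 and the choice of parameters give

$$\sum_kd_k=\mathcal O\Big(\frac{J^6\kappa^2}{K^2}\Big),\qquad \beta=\mathcal O\Big(J\min\Big\{\frac\kappa K,\frac{\kappa G}{K^2}\Big\}\Big).$$

By the choice of $K$,

$$\beta\sum_kd_k=\mathcal O\Big(J^7\min\Big\{\frac{\kappa^3}{K^3},\frac{\kappa^3G}{K^4}\Big\}\Big)=\mathcal O(J^7K). \tag{13}$$

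By (5), the initial potential of node $0$ is at most $T/(2\ell)=\mathcal O(JK)$. By (5), (6) and Theorem 3.2, that of node $k\ge1$ is at most $\beta d_k\log(\Lambda/\ell)$. The initial potentials therefore sum to $\mathcal O(J^8K)$, and Lemma 4.2 allows $\mathcal O(J^{10}K)$ updates. By Theorem 4.3, all runs of Local together use $\mathcal O(J^{11}K)$ calls.

At most $\min\{K,4\sum_kd_k\}$ of these runs fail. By (13) and $\beta=\mathcal O(J\sqrt K)$, all fallbacks together use $\mathcal O(J^8K)$ calls. Summing over the phases gives $\mathcal O(J^{12}K)$.

If $\kappa>G^3$, then $G^2=\mathcal O(\bar{\mathcal K})$ and the proximal subgradient method suffices. Start at $u_0\in\operatorname{argmin}g$, and set $u_{t+1}=\operatorname{prox}_{\alpha g}(u_t-\alpha v_t)$ with $v_t=\widehat\nabla(u_t)$. Optimality of this step gives

$$\langle v_t,u_t-x^*\rangle+g(u_{t+1})-g(x^*)\le\frac{\|u_t-x^*\|^2-\|u_{t+1}-x^*\|^2}{2\alpha}+\frac\alpha2\|v_t\|^2 .$$

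Since $g(u_0)\le g(u_k)$, the mean of $u_0,\dots,u_{k-1}$ has gap at most $2/(\alpha k)+\alpha(G+\zeta)^2/2+2\zeta$. This is at most $1$ for $\alpha=\frac12(G+1)^{-2}$, $k=\lceil16(G+1)^2\rceil$ and $\zeta\le1/4$. ∎

### 5.2 Convergence rates via a merit function

Gaussian smoothing commutes with weighted sums. We can therefore reach (1) by the classical device of running a cutting-plane method on the weights.

**Theorem 5.3.** *In (1), let $f_i\in\mathcal F(G,\kappa)$ for all $i$, and let $x^0\in\operatorname{dom}F$. Suppose that the level set $\{x:F_i(x)\le F_i(x^0)\ \forall i\}$ lies in $\mathbb B(x^0,R)$, and that $F_i\ge F_i(x^0)-V$ on this ball for all $i$. Let $G,\kappa,R,V$ be known. Given a $\zeta$-oracle with $\zeta\le c'\bar{\mathcal K}^{-7}\varepsilon/R$, where $c'>0$ is an absolute constant, a deterministic method finds $\bar x$ with*

$$u_0(\bar x)\le\varepsilon,\qquad F_i(\bar x)\le F_i(x^0)+\varepsilon\quad(i=1,\dots,m)$$

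*in $\mathcal O\big(m\log(2+V/\varepsilon)\,\bar{\mathcal K}\log^{12}\bar{\mathcal K}\big)$ calls.*

*Proof.* Put $\Psi(x)=\max_i[F_i(x)-F_i(x^0)]$. Its minimum $\Psi^*\le0$ is attained in the ball. For any $z$, choosing an index that attains $\Psi(z)$ gives

$$\min_i[F_i(\bar x)-F_i(z)]\le\Psi(\bar x)-\Psi(z).$$

It therefore suffices to find $\bar x$ with $\Psi(\bar x)\le\Psi^*+\varepsilon$.

Let $\varepsilon'=\varepsilon/7$ and $W_1=\Delta^m$. At step $t$, let $\lambda^t$ be the centroid of $W_t$; all its entries are positive. Use Theorem 5.2 to find an $\varepsilon'$-minimizer $x^t$ of $\sum_i\lambda_i^tF_i$ over the ball. Two further calls with small $\mu$ give a vector $v^t$ within $\varepsilon'$ of $F(x^t)-F(x^0)$ in each entry. Then

$$\langle\lambda^t,v^t\rangle\le\Psi^*+2\varepsilon' .$$

If all entries of $v^t$ are equal, return $x^t$. Otherwise put $W_{t+1}=\{\lambda\in W_t:\langle\lambda-\lambda^t,v^t\rangle\ge0\}$.

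By Grünbaum's theorem [21], a cut through the centroid leaves at most the fraction $1-1/e$ of the volume. Let $\theta=\varepsilon'/(V+2\varepsilon')\le1/2$. After $\mathcal O(m\log(1/\theta))$ steps, the remaining fraction is below $\theta^{m-1}$. For every $\lambda\in\Delta^m$, some point of $(1-\theta)\lambda+\theta\Delta^m$ has then been removed at some step $t$. Since $v_i^t\ge-V-\varepsilon'$, this gives

$$(1-\theta)\langle\lambda,v^t\rangle\le\Psi^*+3\varepsilon' .$$

As $\Psi^*\le0$, it follows that $\langle\lambda,v^t\rangle\le\Psi^*+6\varepsilon'$.

By the minimax theorem, some convex combination of the $v^t$ has all entries at most $\Psi^*+6\varepsilon'$, and a linear program finds one. The same combination $\bar x$ of the $x^t$ satisfies $\Psi(\bar x)\le\Psi^*+7\varepsilon'$. ∎

For fixed $m$ and a prescribed budget of $k$ calls, the merit value is thus

$$\widetilde{\mathcal O}\Big(R\min\Big\{\frac\kappa{k^{4/3}},\ \frac{\kappa^{3/4}G^{1/4}}{k^{5/4}},\ \frac G{k^{1/2}}\Big\}\Big).$$

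## 6 Lower Complexity Bounds

We consider the minimization of one function $f$ over $\mathbb B(0,R)$. This covers (1) for every $m$. Indeed, if all $f_i=f$ and all $g_i$ are the indicator of the ball, then $u_0$ is the objective gap of $f$.

The construction uses the resisting oracle of [18] and a maximum with staggered offsets as in [19]. One additional piece hides unexplored directions, much like the wall function of [10]. The main new step is a sign cancellation showing that smoothing, at any scale, reveals only a few coordinates of a chain. Auxiliary symbols in this section are independent of those in Sections 3–5.

Fix positive integers $p,r,s$ with $r\le p^2$, and put

$$\vartheta=r^{-1/4},\quad \gamma=7\sqrt{rs},\quad \tau=\sqrt{2s},\quad N=242sp^2,\quad \Delta=\frac{\vartheta R}{2p\sqrt{pr}} .$$

Note that $\sqrt N=11p\tau$. For $u\in\mathbb R^r$ and $t\in\mathbb R^s$, let

$$\psi(u,t)=\sum_{i=1}^{r-1}|u_i-u_{i+1}|-\vartheta u_1+4\|t\|_1 .$$

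This function is sublinear and $\gamma$-Lipschitz. With $p$ blocks $(u^j,t^j)$ and $y\in\mathbb R^N$, define

$$h=\max\Big\{\max_{1\le j\le p}\big[\psi(u^j,t^j)-j\Delta\big],\ \ \gamma\|y\|-2p\Delta\Big\}.$$

The $pr$ entries of $u^1,\dots,u^p$, in this order, are the *chain coordinates*.

**Lemma 6.1.** *Suppose that $x$ is supported on the first $k<pr$ chain coordinates. For every $\mu>0$, the part of $\nabla h_\mu(x)$ outside the first $k+s+1$ chain coordinates has norm at most $3\gamma pe^{-s}$.*

*Proof.* The function $h$ is even in each coordinate of the $t^j$ and of $y$. The corresponding derivatives of $h_\mu$ therefore vanish at $x$. Let chain coordinate $k+1$ be entry $i_0$ of block $j$. Then $u^j_i=0$ for $i\ge i_0$, and all later blocks vanish.

*Later blocks.* Put $\bar m=\mathbb E\psi(\xi)$, so that $\bar m\le\gamma\sqrt{r+s}\le\gamma(p+\tau)$. We first show that

$$\psi_\mu(u^j,0)\ge\mu(\bar m-\gamma). \tag{14}$$

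This is clear for $r=1$. For $r>1$, choose $q$ with $\mathbb P(|\xi_1|\le q)=\vartheta$. Comparing a square with its inscribed disk gives $\vartheta^2\ge1-e^{-q^2/2}$. Hence, for all $z\in\mathbb R$,

$$\mathbb E|z+\xi_1|\ge\mathbb E[(z+\xi_1)\operatorname{sign}(\xi_1+q)]=\vartheta z+\sqrt{2/\pi}\,e^{-q^2/2}\ge\vartheta z+\mathbb E|\xi_1|-\vartheta^2 .$$

Apply this at scale $\sqrt2\mu$ to each difference $u_i^j-u_{i+1}^j$. These differences sum to $u_1^j$, and $\sqrt2\,r\vartheta^2\le\gamma$. This proves (14).

By (3), $\mathbb E\|\xi\|\ge\sqrt N-1$ in $\mathbb R^N$. Also by (3), outside an event of probability $(p+1)e^{-s}$, the pieces of $h$ at $x+\mu\xi$ satisfy the following bounds:

- every later block is at most $\mu(\bar m+\tau\gamma)-(j+1)\Delta$;
- block $j$ is at least $\mu(\bar m-\gamma-\tau\gamma)-j\Delta$;
- the last piece is at least $\mu\gamma(11p\tau-1-\tau)-2p\Delta$.

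If $3\tau\gamma\mu<\Delta$, block $j$ exceeds all later blocks. Otherwise $2p\Delta\le6p\tau\gamma\mu$. The last piece is then at least $3p\tau\gamma\mu\ge\mu(\bar m+\tau\gamma)$, so it exceeds all later blocks. In both cases, the part of $\nabla h_\mu(x)$ in the later blocks has norm at most $\gamma(p+1)e^{-s}$.

*The current block.* Let $(U,T)$ be block $j$ of $x+\mu\xi$, and let $i_0+s+1\le i\le r$. Almost surely, the derivative of $h$ with respect to $u_i^j$ at $x+\mu\xi$ equals

$$\chi\cdot\mathbf 1\{\psi(U,T)>W\},\qquad \chi=\operatorname{sign}(U_i-U_{i-1})+\operatorname{sign}(U_i-U_{i+1}).$$

Here $W$ is independent of $(U,T)$, and the second term of $\chi$ is absent when $i=r$.

Take independent uniform signs $\sigma_1,\dots,\sigma_s$. For each $l$, multiply all entries of $U$ with index at least $i_0+l$ by $\sigma_l$. This preserves the law of $U$ and multiplies $\chi$ by $\prod_l\sigma_l$. It changes only $s$ terms of $\psi$, which become

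$$|U_{i_0+l-1}-\sigma_lU_{i_0+l}|=\alpha_l+\sigma_l\beta_l,\qquad |\beta_l|\le|U_{i_0+l}|,$$

where $\alpha_l$ and $\beta_l$ depend only on $U$. The derivative of $h_\mu$ is therefore

$$\mathbb E\Big[\chi\prod_{l=1}^s\sigma_l\cdot\mathbf 1\Big\{\sum_{l=1}^s\big(\sigma_l\beta_l+4|T_l|\big)>W'\Big\}\Big],$$

where $W'$ depends only on $U$ and $W$.

Condition on $U$ and $W$. The remaining expectation is $\chi$ times the mass of a half-line under the convolution of the $s$ signed measures

$$\tfrac12\operatorname{Law}(4|T_l|+\beta_l)-\tfrac12\operatorname{Law}(4|T_l|-\beta_l).$$

The density of $4|T_l|$ has total variation $\sqrt{2/\pi}/(2\mu)$. The $l$th measure thus has total variation norm at most $\sqrt{2/\pi}\,|U_{i_0+l}|/(2\mu)$. These bounds are independent, and each has mean $1/\pi$. Hence the derivative is at most $2\pi^{-s}$ in absolute value.

The total norm is at most $(\gamma(p+1)+2\sqrt r)e^{-s}\le3\gamma pe^{-s}$. ∎

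**Proposition 6.2.** *Let $n\ge2pr+243sp^2$, and suppose that*

$$\frac{GR}\varepsilon\ge28\sqrt s\,r^{5/4}p^{1/2},\qquad \frac{\zeta R}\varepsilon\ge84\sqrt s\,(pr)^{3/2}e^{-s}.$$

*Every deterministic method making fewer than $pr/(s+1)$ calls fails to find an $\varepsilon$-minimizer over $\mathbb B(0,R)$ for some $f\in\mathcal F(G,\kappa_0)$ and some $\zeta$-oracle, where $\kappa_0=476\,s\,r^{5/4}p^{3/2}\varepsilon/R$.*

*Proof.* Let $f(x)=\alpha h(O^Tx)$, where $O$ has orthonormal columns and

$$\alpha=\frac{2\varepsilon}{p\Delta}=\frac{4\varepsilon\,r^{3/4}p^{1/2}}R .$$

Then $f$ is convex with Lipschitz constant $\alpha\gamma\le G$, and $f_\mu(x)=\alpha h_\mu(O^Tx)$.

Each piece of $h$ depends on one of $p+1$ groups of coordinates. Hence $h_\mu-h$ is at most $\mu\gamma$ times the expected largest norm of a group of $\xi$. These norms have mean at most $\sqrt N$ and variance at most $1$. The expectation is thus at most $\sqrt N+\sqrt{p+1}\le12p\tau$. Since $12p\tau\gamma\alpha\le\kappa_0$, we have $f\in\mathcal F(G,\kappa_0)$.

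We choose $O$ while the method runs. Every new column is taken orthogonal to all earlier columns and to all points queried so far. Before call $k$, only the first $(k-1)(s+1)$ chain columns are fixed. For the queried point $x$, the vector $O^Tx$ is then already determined and is supported on those coordinates.

Fix the next $s+1$ chain columns. Return the exact value of $f_\mu(x)$ and the projection of $\nabla f_\mu(x)$ onto the fixed columns. Neither depends on later choices. By Lemma 6.1, the error is at most $3\alpha\gamma pe^{-s}\le\zeta$.

When the method returns $\bar x$, the last chain column is still free. Choose all remaining columns orthogonal to the queries and to $\bar x$. The dimension allows this, since $O$ has $p(r+s)+N$ columns and there are at most $pr$ such points.

At $O^T\bar x$ we have $u_r^p=0$, so $\psi(u^p,t^p)\ge0$ and $h(O^T\bar x)\ge-p\Delta$. On the other hand, consider the point with all chain coordinates equal to $R/\sqrt{pr}$ and all others zero. It has norm $R$ and value $h=-2p\Delta$. The gap of $\bar x$ is therefore at least $\alpha p\Delta=2\varepsilon$. ∎

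**Theorem 6.3.** *For every $q>0$ there are constants $c_q,C_q>0$ with the following property. Let $\mathcal K\ge C_q$, $n\ge\mathcal K^2$ and $\zeta\ge\mathcal K^{-q}\varepsilon/R$. A deterministic method that finds an $\varepsilon$-minimizer over $\mathbb B(0,R)$ for every $f\in\mathcal F(G,\kappa)$ and every $\zeta$-oracle makes at least $c_q\mathcal K/\log^4\mathcal K$ calls in the worst case.*

*Proof.* With $a,b$ as in (2), define

$$(p_0,r_0)=\begin{cases}(a^{1/4},\ a^{1/2}),&a\le b^{4/3},\\ \big(a/b,\ (b^3/a)^{2/5}\big),&b^{4/3}<a\le b^3,\\ (b^2,\ 1),&a>b^3.\end{cases}$$

In each case,

$$p_0r_0=\mathcal K,\qquad 1\le r_0\le p_0^2,\qquad r_0^{5/4}p_0^{1/2}\le b,\qquad r_0^{5/4}p_0^{3/2}\le a .$$

Take

$$s=\lceil(q+2)\log\mathcal K\rceil,\qquad p=\Big\lfloor\frac{p_0}{784s}\Big\rfloor,\qquad r=\min\{\lfloor r_0\rfloor,p^2\}. \tag{15}$$

Since $p_0\ge\mathcal K^{1/3}$, for large $\mathcal K$ we have $p\ge p_0/(1568s)$ and $pr\ge\mathcal K/(1568s)^3$. Also

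$$2pr+243sp^2\le\max\{p_0r_0,p_0^2\}\le\mathcal K^2 .$$

The condition on $G$ in Proposition 6.2 and the inequality $\kappa_0\le\kappa$ follow from $p\le p_0/(784s)$. The condition on $\zeta$ holds because $84\sqrt s\,\mathcal K^{-q-1/2}\le\mathcal K^{-q}$ for large $\mathcal K$. The proposition now gives the result. ∎

For $\zeta=\mathcal K^{-q}\varepsilon/R$ with any fixed $q\ge8$, Theorems 5.2 and 6.3 match up to a power of $\log\mathcal K$. The same construction settles the dependence on the dimension.

**Corollary 6.4.** *Fix $q\ge8$, and put $b=GR/\varepsilon$ and*

$$\mathcal K_n=\min\{n,\ n^{3/10}b^{4/5},\ b^2\}.$$

*Consider the minimization of convex $G$-Lipschitz functions on $\mathbb R^n$ over $\mathbb B(0,R)$ to accuracy $\varepsilon$, with a $\zeta$-oracle and $\zeta=\mathcal K_n^{-q}\varepsilon/R$. If $\mathcal K_n$ is large enough in terms of $q$, the worst-case number of calls of the best deterministic method lies between $c_q\mathcal K_n/\log^4\mathcal K_n$ and $\mathcal O(\mathcal K_n\log^{12}b)$.*

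*Proof.* If $\mathcal K_n<n$, apply Theorem 5.2 with $\kappa=G\sqrt n$, for which $\mathcal K\le\mathcal K_n$. If $\mathcal K_n=n$, apply the center-of-gravity method [18] to $f_\mu$ with $\mu=\varepsilon/(4G\sqrt n)$. After $k$ calls its gap is at most $2GR(1-1/e)^{k/n}+4\zeta R$. The last term accounts for the inexact cuts and for the choice of the best point. Thus $\mathcal O(n\log b)$ calls suffice.

For the lower bound, put $p_0=\min\{\sqrt n,b^2\}$ and $r_0=\min\{p_0,(b^2/p_0)^{2/5}\}$. Then

$$r_0\ge1,\qquad p_0r_0=\mathcal K_n\le p_0^2\le n,\qquad r_0^{5/4}p_0^{1/2}\le b .$$

Use (15) with $\mathcal K_n$ in place of $\mathcal K$, and apply Proposition 6.2 as before. ∎

## 7 Conclusions

For Gaussian smoothing of Lipschitz convex objectives, adaptation to curvature does improve the exponent. With known constants, a bounded level set and a fixed number of objectives, the merit function can be reduced at the rate $\widetilde{\mathcal O}(k^{-4/3})$ in the number of smoothed evaluations. For deterministic methods with adversarial inverse-polynomial oracle errors, the complexity in high dimension is (2), up to logarithmic factors. The scalar method uses a single smoothing parameter, while the lower bound allows arbitrary ones. In this model, varying the parameter can therefore save at most logarithmic factors in the worst case.

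The lower bound uses the error allowance, and we make no claim about exact oracles or randomized methods. The upper bound does not count arithmetic, memory, or the samples needed to approximate a smoothed gradient. A limited-memory version that does not need the constants in advance remains open.
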